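# A locally superquadratic inexact SQP method for optimal control of smooth index-one differential algebraic equations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study sequential quadratic programming (SQP) for equality constrained optimal control problems with index-one differential algebraic equations, discretized by direct multiple shooting. Houska and Diehl obtained local q-quadratic convergence without consistent initial values and without sensitivities with respect to the algebraic states. We obtain a higher order from the same simulations and sensitivities per iteration. If the third derivatives of the data are Hölder continuous with exponent $\omega\in(0,1]$, our method converges locally to a regular Karush–Kuhn–Tucker (KKT) point with the q-order $\tau>2$ given by $\tau^n(\tau-2)=\omega$. Here, $n$ counts the differential states, controls, and parameters that enter the dynamics. The gain $\tau-2$ decays like $2^{-n}$, but it is independent of the numbers of algebraic states and shooting intervals. For at least $6n$ intervals and general objectives, this order is worst-case optimal among deterministic methods that use one simulation with first and second order sensitivities per interval and iteration. For data with Lipschitz second derivatives, we also characterize the relaxation functions for which the original method is q-quadratically convergent.

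KEY WORDS: optimal control; inexact SQP methods; differential algebraic equations; relaxation functions; optimal order of convergence

## 1. INTRODUCTION

Direct multiple shooting [1] turns an optimal control problem into a nonlinear program whose constraints are evaluated by an integration routine. If the dynamics are given by a differential algebraic equation (DAE), the optimizer generally proposes initial values that violate the algebraic equations. Bock, Eich, and Schlöder [2] relaxed the DAE so that such values become admissible. The relaxed trajectories depend on the algebraic node values, and differentiating them is expensive if there are many algebraic states. Leineweber [3] reduced this cost by a partially reduced SQP method.

Our starting point is the method of Houska and Diehl [4]. They designed a relaxation whose effect on the differential states is of second order in the algebraic residual $\gamma$, and they omitted all algebraic sensitivities. Their main result [4, Theorem 4.1] states that the resulting inexact SQP method is still locally q-quadratically convergent. This matches the order of exact SQP and exceeds the superlinear rate known for general Jacobian updates [5]. We ask which order can be achieved with the same integrator output, and which relaxations are suitable.

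Our answer has three parts. All of them concern equality constrained index-one problems, regular KKT points, and exact integration.

1. For data with Lipschitz second derivatives, we give a necessary and sufficient condition on the relaxation for q-quadratic convergence of the iteration in [4] (Theorem 4.1). A new relaxation satisfies it with the slope $O(\|\gamma\|^{1/2})$, and this exponent is optimal. The slope of the relaxation in [4] does not tend to zero.
2. For data with $\omega$-Hölder third derivatives, $0<\omega\le1$, we construct a method of local q-order $\tau>2$, where $\tau^n(\tau-2)=\omega$ and $n$ counts the differential states, controls, and parameters entering the DAE (Theorem 4.2). This is our main result. The method needs no more simulations, sensitivities, or factorizations of the KKT matrix than that of [4].
3. If there are at least $6n$ intervals and the objective may couple them, no deterministic method with this information has a higher worst-case order (Theorem 5.1). If the third derivatives are merely continuous, the order two cannot be exceeded.

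Several ingredients are classical. For scalar equations, Traub [6] obtains orders above two by estimating a missing derivative from earlier iterates. In several variables, the benefit of memory depends on the position of these iterates, as shown by Woźniakowski [7] and Jankowska [8]. Cyclic coordinate differences appear in Polak's secant method [9]. Welzel and Hauser [10] approximate third derivatives by differences of Hessians, and Cartis, Jerad, and Welzel [11] derive global complexity bounds for such approximations. We combine these ideas with a Chebyshev correction. Kernels with vanishing moments are a standard tool of approximation theory, and our lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [12]. Multipoint iterations [6], including the King–Werner method [13], also exceed the order two, but would require several simulations per iteration.

Section 2 introduces the discretization and the basic iteration. Section 3 analyzes the new relaxation function. The convergence theorems are proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

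## 2. MULTIPLE SHOOTING FOR RELAXED DAE SYSTEMS

We consider the problem

$$
\begin{aligned}
\underset{x,z,u,p}{\text{minimize}}\quad &\mathcal J[x,z,u,p]\\
\text{subject to}\quad &\dot x=f(t,x,z,u,p),\quad 0=g(t,x,z,u,p)\quad\text{on }[0,m],\\
&0=r(x(0),x(m),p),
\end{aligned}\tag{1}
$$

with $n_x$ differential states, $n_z\ge1$ algebraic states, $n_u$ controls, and $n_p$ parameters. The matrix $\partial g/\partial z$ is assumed to be regular. The control has the constant value $u_i$ on $[i,i+1]$, and $u_m:=u_{m-1}$. The node values of $x$ and $z$ are $s_i$ and $\beta_i$. We write

$$\alpha=(s_0,\dots,s_m,u_0,\dots,u_{m-1},p),\qquad\beta=(\beta_0,\dots,\beta_m)$$

and denote the discretized objective by $F(\alpha,\beta)$. The function $G(\alpha,\beta)$ collects $r(s_0,s_m,p)$ and the residuals $\gamma_i:=g(i,s_i,\beta_i,u_i,p)$, $0\le i\le m$.

We select $n\ge1$ components of $(x,u,p)$ such that $f$ and $g$ do not depend on the other components. The corresponding part of $(s_i,u_i,p)$ is called $y_i\in\mathbb R^n$. One can always take $n=n_x+n_u+n_p$, but states that only accumulate integrals need not be counted.

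A *relaxation function* is a map $\vartheta:\mathbb R^{n_z}\times[0,1]\to\mathbb R^{n_z}$, continuous in its second argument, such that

$$\vartheta(\gamma,0)=\gamma,\qquad\vartheta(0,\cdot)=0,\qquad\lim_{\gamma\to0}\|\vartheta(\gamma,\cdot)\|_\infty=0.\tag{2}$$

On the interval $[i,i+1]$, the integrator solves

$$\dot x=f(t,x,z,u_i,p),\qquad g(t,x,z,u_i,p)=\vartheta(\gamma_i,t-i),\qquad x(i)=s_i.\tag{3}$$

The value $z(i)=\beta_i$ is consistent for (3). We work near a fixed trajectory, where (3) determines $z$ uniquely, and regard $\gamma_i$ as an independent argument of the increment

$$X_i(y_i,\gamma_i):=x(i+1)-s_i .$$

With $\hat X_i:=X_i(\cdot,0)$, the discretized problem is

$$\underset{\alpha,\beta}{\text{minimize}}\ F(\alpha,\beta)\quad\text{subject to}\quad G(\alpha,\beta)=0,\quad s_i+\hat X_i(y_i)-s_{i+1}=0\quad(0\le i<m).\tag{4}$$

Its Lagrangian, as a function of $w=(\alpha,\beta,\lambda,\mu)$, is

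$$\hat L(w)=L_0(w)+\sum_i\mu_i^T\hat X_i(y_i),\qquad L_0(w):=F+\lambda^TG+\sum_i\mu_i^T(s_i-s_{i+1}).$$

Evaluating $L_0$ involves no integration. We put $\hat\Phi:=\nabla\hat L$ and call $w^*$ a *regular KKT point* if $\hat\Phi(w^*)=0$ and $\hat\Phi'(w^*)$ is invertible. The fixed trajectory is that of $w^*$.

As in [4], one call of the integrator returns

$$X_i=X_i(y_i,\gamma_i),\qquad J_i:=\partial_yX_i(y_i,\gamma_i),\qquad W_i:=\partial_y^2(\mu_i^TX_i)(y_i,\gamma_i).\tag{5}$$

No derivative with respect to $\gamma_i$ or $\beta_i$ is computed. Let $E_i$ be the matrix with $E_iw=(y_i,\mu_i)$, and define

$$
\Phi(w):=\nabla L_0(w)+\sum_iE_i^T\begin{pmatrix}J_i^T\mu_i\\X_i\end{pmatrix},\qquad
A(w):=\nabla^2L_0(w)+\sum_iE_i^T\begin{pmatrix}W_i&J_i^T\\J_i&0\end{pmatrix}E_i.\tag{6}
$$

Up to sign conventions, the method of [4] is the *basic iteration*

$$w^{k+1}=w^k+\Delta(w^k),\qquad\Delta(w):=-A(w)^{-1}\Phi(w).\tag{7}$$

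We say that the data are of class $C^{l,\omega}$ if $F,f,g,r$ are $l$ times continuously differentiable and their $l$-th derivatives are locally Hölder continuous with exponent $\omega$. We set $C^{l,0}:=C^l$. The theorem in [4] is stated for $C^2$ data, but its proof uses Lipschitz continuity of the second derivatives, so we read it as a result for $C^{2,1}$ data. Vector norms are Euclidean, $\|\cdot\|_2$ is the norm of $L^2(0,1)$, and $C$ is a constant that may change from line to line.

## 3. PROPERTIES OF A SIGN-CHANGING RELAXATION FUNCTION

Let $\varphi(t):=0$ for $t>1$ and

$$\varphi(t):=\frac12\frac{\mathrm d^2}{\mathrm dt^2}\big[t^2(1-t)^5\big]=(1-t)^3(1-12t+21t^2)\qquad\text{for }0\le t\le1 .$$

We propose the relaxation function

$$\vartheta_*(\gamma,t):=\gamma\,\varphi\big(t/\|\gamma\|^{1/2}\big)\quad\text{for }\gamma\ne0,\qquad\vartheta_*(0,t):=0.\tag{8}$$

**Lemma 3.1**
The function $\vartheta_*$ satisfies (2). For $0<\|\gamma\|\le1$, the function $\theta:=\vartheta_*(\gamma,\cdot)$ has the following properties.

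(i) It is twice continuously differentiable, and $\|\theta^{(l)}\|_\infty\le C\|\gamma\|^{1-l/2}$ for $l=0,1,2$.

(ii) We have $\int_0^1\|\theta\|^q\,\mathrm dt\le C\|\gamma\|^{q+1/2}$ for $1\le q\le2$.

(iii) For $l\in\{0,1\}$, $0<\omega\le1$, and every matrix function $B\in C^{l,\omega}[0,1]$, we have

$$\Big\|\int_0^1B\theta\,\mathrm dt\Big\|\le C\|B\|_{C^{l,\omega}}\|\gamma\|^{(3+l+\omega)/2}.$$

*Proof*
We have $\varphi(0)=1$, and $\varphi$ has a triple zero at $1$. Hence (2), (i), and (ii) follow by scaling. Integration by parts gives $\int_0^1\varphi\,\mathrm dt=\int_0^1t\varphi\,\mathrm dt=0$. In (iii), we may therefore subtract from $B$ its Taylor polynomial of degree $l$ at $0$. On the support of $\theta$, the remainder is bounded by $\|B\|_{C^{l,\omega}}\|\gamma\|^{(l+\omega)/2}$. Now apply (ii) with $q=1$. □

To treat arbitrary relaxations as well, we define

$$|\theta|_*:=\Big\|\int_0^1\theta(s)\,\mathrm ds\Big\|+\int_0^1\Big\|\int_t^1\theta(s)\,\mathrm ds\Big\|\,\mathrm dt.\tag{9}$$

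Integration by parts shows that $|\theta|_*$ is the norm of the functional $b\mapsto\int_0^1b^T\theta\,\mathrm dt$ on the Banach space of Lipschitz functions with the norm $\max\{\|b(0)\|,\|\dot b\|_\infty\}$.

**Theorem 3.1**
Put $\theta:=\vartheta(\gamma,\cdot)$ and $D_l:=\|\partial_y^lX_i(y,\gamma)-\hat X_i^{(l)}(y)\|$. The following estimates hold uniformly for small $\gamma$ and for $y$ near $y_i^*$.

(i) If the data are of class $C^{2,1}$, every relaxation function satisfies

$$D_0+D_1\le C\big(|\theta|_*+\|\theta\|_2^2\big),\qquad D_2\le C\|\theta\|_2.$$

(ii) If the data are of class $C^{3,\omega}$ with $0<\omega\le1$ and $\vartheta=\vartheta_*$, then

$$D_0+D_1\le C\|\gamma\|^{2+\omega/2},\qquad D_2\le C\|\gamma\|^{1+\omega}.$$

*Proof*
First, consider an ordinary differential equation $\dot\xi=h(t,\xi,\theta(t))$ on $[0,1]$. Let $\hat\xi$ be the solution for $\theta=0$ with the same initial value. If $h$ is Lipschitz continuous near this solution and $\|\theta\|_\infty$ is small, Gronwall's lemma shows that $\xi$ exists on $[0,1]$ and

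$$\|\xi-\hat\xi\|_\infty\le C\int_0^1\|\theta\|\,\mathrm dt.\tag{10}$$

Suppose in addition that $h\in C^{1,\sigma}$ with $0<\sigma\le1$. Define $\dot S=-Sh_\xi$, $S(1)=I$, and $B:=Sh_\theta$, where the derivatives are evaluated at $(t,\hat\xi(t),0)$. Then

$$\frac{\mathrm d}{\mathrm dt}\big[S(\xi-\hat\xi)\big]=B\theta+O\big(\|\xi-\hat\xi\|^{1+\sigma}+\|\theta\|^{1+\sigma}\big).$$

We integrate and use (10) and Jensen's inequality to obtain

$$\|\xi(1)-\hat\xi(1)\|\le\Big\|\int_0^1B\theta\,\mathrm dt\Big\|+C\int_0^1\|\theta\|^{1+\sigma}\,\mathrm dt.\tag{11}$$

Moreover, $h\in C^{l+1,\omega}$ implies $B\in C^{l,\omega}$. All bounds are locally uniform in the initial value.

Now eliminate $z$ from (3) by the implicit function theorem, shift the time, and regard $u_i$ and $p$ as constant states. This gives an equation of the above form that is as smooth as the data. Append the variational equations with respect to $y$ up to order $l\in\{1,2\}$. The right-hand side $h_l$ of this extended system has $l$ derivatives fewer than the data, and its initial value does not depend on $\theta$.

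In case (i), we have $h_1\in C^{1,1}$. Thus $B$ is Lipschitz continuous, and (11) with $\sigma=1$ bounds $D_0+D_1$. Since $h_2$ is Lipschitz continuous, (10) bounds $D_2$.

In case (ii), we have $h_1\in C^{2,\omega}$ and $B\in C^{1,\omega}$. By (11) with $\sigma=1$ and Lemma 3.1,

$$D_0+D_1\le C\big(\|\gamma\|^{2+\omega/2}+\|\gamma\|^{5/2}\big).$$

For $h_2\in C^{1,\omega}$, we have $B\in C^{0,\omega}$ and take $\sigma=\omega$, which gives

$$D_2\le C\big(\|\gamma\|^{(3+\omega)/2}+\|\gamma\|^{3/2+\omega}\big).$$

Both claims follow because $\omega\le1$. □

**Remark 3.1**
The relaxation in [4] is $\gamma(1-t)^{b+a/\|\gamma\|}$, with constants $a>0$ and $b\ge1$. Its initial slope exceeds $a$, and its second time derivative grows like $a^2/\|\gamma\|$. Houska and Diehl discuss the resulting conflict between a small slope and a small error. This conflict affects every relaxation that is a nonnegative multiple of $\gamma$ at all times: if its slope is at most $a$, then $|\theta|_*\ge\frac12\min\{\|\gamma\|,\|\gamma\|^2/a\}$. The sign changes of $\varphi$ allow $|\theta|_*=O(\|\gamma\|^2)$ together with a vanishing slope and a bounded second derivative.

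## 4. INEXACT SQP METHODS OF ORDER TWO AND HIGHER

### 4.1. The basic iteration

We call a relaxation function *admissible* if, for every problem with $C^{2,1}$ data and $n_z$ algebraic states and for every regular KKT point $w^*$, there is a constant $C$ such that

$$\|w+\Delta(w)-w^*\|\le C\|w-w^*\|^2\qquad\text{for all }w\text{ near }w^*.$$

This is the estimate established in [4] for the relaxation of Remark 3.1.

**Theorem 4.1**
A relaxation function is admissible if, and only if,

$$|\vartheta(\gamma,\cdot)|_*+\|\vartheta(\gamma,\cdot)\|_2^2=O(\|\gamma\|^2)\qquad\text{as }\gamma\to0.\tag{12}$$

In particular, $\vartheta_*$ is admissible. For every admissible $\vartheta$, there is a $c>0$ such that the Lipschitz constant of $\vartheta(\gamma,\cdot)$ is at least $c\|\gamma\|^{1/2}$ for all small $\gamma$.

*Proof*
Assume (12), and put $d:=w-w^*$. Since $\gamma_i=O(\|d\|)$, Theorem 3.1(i) gives

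$$\Phi(w)=\hat\Phi(w)+O(\|d\|^2),\qquad A(w)=\hat\Phi'(w)+O(\|d\|).$$

Thus $A(w)^{-1}$ exists and is bounded near $w^*$. As $\hat\Phi'$ is Lipschitz continuous, we have $A(d+\Delta)=Ad-\Phi=O(\|d\|^2)$. Hence $\vartheta$ is admissible. The function $\vartheta_*$ satisfies (12) by Lemma 3.1(ii) and by Lemma 3.1(iii) with $l=0$ and $\omega=1$.

Conversely, let $\vartheta$ be admissible. Take $m=n_x=n_u=1$ and

$$F=s_1+\tfrac12u_0^2,\qquad g=z,\qquad r=s_0,\tag{13}$$

with a right-hand side $f(t,z,u)$ that vanishes for $z=0$. Then (4) has a regular KKT point with zero primal variables and $\mu=1$. Let $w$ differ from this point only in $\beta_0=\gamma$, and put

$$\theta:=\vartheta(\gamma,\cdot),\qquad I_l:=\int_0^1\partial_u^lf(t,\theta(t),0)\,\mathrm dt .$$

The step (7) leaves $\mu$ and $s_0$ unchanged and produces

$$u_0^+=-\frac{I_1}{1+I_2},\qquad s_1^+=I_0+I_1u_0^+.$$

By (2), $I_1$ and $I_2$ tend to zero with $\gamma$. Admissibility therefore implies that $I_0$ and $I_1$ are $O(\|\gamma\|^2)$.

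The choice $f=\|z\|^2$ shows that $\|\theta\|_2^2=O(\|\gamma\|^2)$. Next, let $b:[0,1]\to\mathbb R^{n_z}$ be Lipschitz continuous, extend it to a Lipschitz function on $\mathbb R$, and choose $K_j$ with $K_j''=b_j$. The function

$$f=\sum_j\big[K_j(t+u+z_j)-K_j(t+u)\big]$$

is of class $C^{2,1}$, and it gives $I_1=\int_0^1b^T\theta\,\mathrm dt+O(\|\theta\|_2^2)$. Hence $\int_0^1b^T\theta\,\mathrm dt=O(\|\gamma\|^2)$ for every such $b$. By the uniform boundedness principle, $|\theta|_*/\|\gamma\|^2$ is bounded along every sequence of nonzero $\gamma$ tending to zero. This proves (12).

Finally, let $|\theta|_*\le C_0\|\gamma\|^2$, and let $\sigma$ be a Lipschitz constant of $\theta$. For $0<\delta\le1$, the test function $b(t)=\max\{\delta-t,0\}\,\gamma/\|\gamma\|$ has norm one. Since $\theta(0)=\gamma$, we obtain

$$C_0\|\gamma\|^2\ge\int_0^\delta(\delta-t)(\|\gamma\|-\sigma t)\,\mathrm dt=\tfrac12\|\gamma\|\delta^2-\tfrac16\sigma\delta^3.$$

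The choice $\delta=2(C_0\|\gamma\|)^{1/2}$ yields $\sigma\ge\frac34(\|\gamma\|/C_0)^{1/2}$. □

### 4.2. An iteration of higher order

From now on, the data are of class $C^{3,\omega}$ with $0<\omega\le1$, and $\vartheta=\vartheta_*$. We estimate the curvature of $\hat\Phi$ from the integrator output of earlier iterations. A small probing term ensures that, on every interval, the last $n$ steps span $\mathbb R^n$.

Let $v^k$ be the vector in the space of $w$ that has the entry $1$ in component $(k\bmod n)+1$ of each of $y_0,\dots,y_{m-1}$ and is zero elsewhere. Thus $1\le\|v^k\|\le\sqrt m$. Given $w^0$ and $M\ge1$, we define the probing lengths by

$$
\delta_0:=\|\Delta(w^0)\|,\qquad\delta_{k+1}:=M\delta_k^2\eta_k,\qquad
\eta_k:=\begin{cases}1&\text{if }k\le n,\\ \delta_{k-n}^\omega&\text{if }k>n.\end{cases}\tag{14}
$$

Iteration $k\ge0$ consists of three steps.

*Step 1.* Compute the quantities (5) at $w^k$, denoted by $X_i^k,J_i^k,W_i^k$, and the step $\Delta^k:=\Delta(w^k)$.

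*Step 2.* If $k\le n$, set $Z_i=0$ and $Y_i=0$. Otherwise, put $d_i^j:=y_i^j-y_i^{j+1}$ and determine linear maps $Z_i:\mathbb R^n\to\mathbb R^{n_x\times n}$ and $Y_i:\mathbb R^n\to\mathbb R^{n\times n}$ from

$$
\begin{aligned}
Z_i[d_i^j]&=J_i^j-J_i^{j+1},\\
Y_i[d_i^j]&=W_i^j-W_i^{j+1}-(\mu_i^j-\mu_i^{j+1})^TZ_i,
\end{aligned}\qquad j=k-n,\dots,k-1.\tag{15}
$$

Here, $b^TZ_i$ denotes the matrix of the linear map $a\mapsto Z_i[a]^Tb$.

*Step 3.* With $(a_i,b_i):=E_i\Delta^k$, form

$$
Q_k:=\nabla L_0(w^k+\Delta^k)-\nabla L_0(w^k)-\nabla^2L_0(w^k)\Delta^k+\sum_iE_i^T\begin{pmatrix}\frac12Y_i[a_i]a_i+Z_i[a_i]^Tb_i\\ \frac12Z_i[a_i]a_i\end{pmatrix}\tag{16}
$$

and set

$$w^{k+1}:=w^k+\Delta^k-A(w^k)^{-1}Q_k+\delta_{k+1}v^{k+1}.\tag{17}$$

For the analysis, let $w^*$ be a regular KKT point and $T:=\hat\Phi''(w^*)$. Constants in this subsection are independent of $k$, $M$, and $w^0$.

**Lemma 4.1**
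For small $d:=w-w^*$, the matrix $A(w)$ has a uniformly bounded inverse, and $\Delta:=\Delta(w)=-d+O(\|d\|^2)$. Every vector $Q$ satisfies

$$\|w+\Delta-A(w)^{-1}Q-w^*\|\le C\Big(\|d\|^{2+\omega/2}+\big\|Q-\tfrac12T[\Delta,\Delta]\big\|\Big).$$

*Proof*
The functions $\hat X_i$ are of class $C^{3,\omega}$, so $\hat\Phi\in C^{2,\omega}$. Taylor's formula gives

$$0=\hat\Phi(w)-\hat\Phi'(w)d+\tfrac12T[d,d]+O(\|d\|^{2+\omega}).$$

By Theorem 3.1(ii), we have $\Phi-\hat\Phi=O(\|d\|^{2+\omega/2})$ and $A-\hat\Phi'=O(\|d\|^{1+\omega})$. Thus $A^{-1}$ is bounded, and

$$A(d+\Delta)=Ad-\Phi=\tfrac12T[d,d]+O(\|d\|^{2+\omega/2}).$$

This implies $\Delta=-d+O(\|d\|^2)$, and hence $T[d,d]=T[\Delta,\Delta]+O(\|d\|^3)$. It remains to subtract $Q$ and multiply by $A^{-1}$. □

The exact counterparts of $Z_i$ and $Y_i$ are $Z_i^*:=\hat X_i''(y_i^*)$ and $Y_i^*:=(\mu_i^{*T}\hat X_i)'''(y_i^*)$. They are recovered whenever the probing term dominates the error, in the sense that

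$$\|w^j-w^*-\delta_jv^j\|\le\frac{\delta_j}{4n}.\tag{18}$$

**Lemma 4.2**
Let $k>n$, and let $\delta_{k-n}>0$ be sufficiently small. Suppose that (18) holds for $k-n\le j\le k$ and that $\delta_{j+1}\le\delta_j/(8n)$ for $k-n\le j<k$. Then (15) has a unique solution, and

$$\|Z_i-Z_i^*\|+\|Y_i-Y_i^*\|\le C\delta_{k-n}^\omega.$$

*Proof*
For $k-n\le j<k$, we have $\|y_i^{j+1}-y_i^*\|\le2\delta_{j+1}\le\delta_j/(4n)$. By (18), the vector $d_i^j/\delta_j$ therefore lies within $1/(2n)$ of the coordinate vector with index $(j\bmod n)+1$. The matrix with these $n$ columns differs from a permutation matrix by at most $1/2$ in norm. Its inverse has norm at most $2$, so (15) is uniquely solvable.

For $k-n\le j\le k$, Theorem 3.1(ii) and Taylor's formula give

$$
\begin{aligned}
J_i^j&=\hat X_i'(y_i^*)+Z_i^*[y_i^j-y_i^*]+O(\delta_j^{1+\omega}),\\
W_i^j&=(\mu_i^j)^TZ_i^*+Y_i^*[y_i^j-y_i^*]+O(\delta_j^{1+\omega}).
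\end{aligned}
$$

Subtracting consecutive instances of the first relation yields $(Z_i-Z_i^*)[d_i^j/\delta_j]=O(\delta_j^\omega)$. This proves the bound for $Z_i$. The second relation yields

$$(Y_i-Y_i^*)[d_i^j/\delta_j]=\delta_j^{-1}(\mu_i^j-\mu_i^{j+1})^T(Z_i^*-Z_i)+O(\delta_j^\omega).$$

Since $\mu_i^j-\mu_i^{j+1}=O(\delta_j)$, the bound for $Y_i$ follows. □

We can now prove the main result. Let $\tau=\tau(n,\omega)$ be the unique solution in $[2,\infty)$ of

$$\tau^n(\tau-2)=\omega.\tag{19}$$

**Theorem 4.2**
Let the data be of class $C^{3,\omega}$ with $0<\omega\le1$, and let $w^*$ be a regular KKT point of (4). There are constants $M_0\ge1$, $\varepsilon_0>0$, and $C$ with the following property. If $M\ge M_0$ and $0<\|w^0-w^*\|\le\varepsilon_0/M$, the iteration (14)–(17) with the relaxation (8) is well defined and converges to $w^*$. The errors $e_k:=\|w^k-w^*\|$ satisfy

$$e_{k+1}\le CMe_k^2\quad\text{for all }k\ge0,\qquad\limsup_{k\to\infty}\frac{e_{k+1}}{e_k^{\tau}}\le CM.\tag{20}$$

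In particular, the method converges with the q-order $\tau>2$.

*Proof*
For small $\varepsilon_0$, Lemma 4.1 gives $\delta_0/2\le e_0\le2\delta_0$, and we may assume that $M\delta_0\le2\varepsilon_0\le1/(8n)$. By (14), we then have $0<\delta_{k+1}\le\delta_k/(8n)$ for all $k$.

We prove (18) for all $j\ge1$ by induction. Let $k\ge0$, and suppose that (18) holds for $1\le j\le k$. Then

$$\tfrac12\delta_j\le e_j\le2\sqrt m\,\delta_j\qquad(0\le j\le k).\tag{21}$$

Since $\delta_j\le2\varepsilon_0$, the smallness requirements of both lemmas are met for an $\varepsilon_0$ independent of $M$. Thus iteration $k$ is well defined.

The first three terms of (16) equal $\frac12(\nabla L_0)''(w^*)[\Delta^k,\Delta^k]+O(e_k^{2+\omega})$. If $Z_i,Y_i$ are replaced by $Z_i^*,Y_i^*$, the sum in (16) is exactly the remaining part of $\frac12T[\Delta^k,\Delta^k]$. The error of this replacement is at most $C\eta_ke_k^2$. This is immediate for $k\le n$ and follows from Lemma 4.2 for $k>n$. By Lemma 4.1,

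$$\|w^{k+1}-w^*-\delta_{k+1}v^{k+1}\|\le C_1\delta_k^2\big(\delta_k^{\omega/2}+\eta_k\big).$$

For $k\le n$, we have $\delta_k^{\omega/2}\le1=\eta_k$. For $k>n$, we have $\delta_k\le M\delta_{k-1}^2\le M\delta_{k-n}^2$, so $\delta_k^{\omega/2}\le\sqrt M\,\eta_k$. In both cases, the right-hand side is at most

$$2C_1\sqrt M\,\delta_k^2\eta_k=2C_1M^{-1/2}\delta_{k+1}.$$

With $M_0:=\max\{1,(8nC_1)^2\}$, this proves (18) for $j=k+1$. Hence (21) holds for all indices, which gives convergence and the first bound in (20).

For the second bound, put $c_j:=(\tau-2)\tau^{j-1}>0$. By (19),

$$t^{n+1}-2t^n-\omega=(t-\tau)\Big(t^n+\sum_{j=1}^nc_jt^{n-j}\Big),\qquad\bar c:=\sum_{j=1}^nc_j=\frac{\omega-(\tau-2)}{\tau-1}<1.$$

For $k>n$, the numbers $\Lambda_k:=\log(\delta_{k+1}/\delta_k^\tau)$ therefore satisfy

$$\Lambda_k+\sum_{j=1}^nc_j\Lambda_{k-j}=\log\delta_{k+1}-2\log\delta_k-\omega\log\delta_{k-n}=\log M.$$

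With $\Lambda_\infty:=(\log M)/(1+\bar c)$, we obtain

$$|\Lambda_k-\Lambda_\infty|\le\bar c\max_{1\le j\le n}|\Lambda_{k-j}-\Lambda_\infty|.$$

Thus $\delta_{k+1}/\delta_k^\tau$ converges to $M^{1/(1+\bar c)}\le M$. Together with (21), this completes the proof. □

**Remark 4.1**

(i) Each iteration calls the integrator once per interval and factorizes $A(w^k)$ once. The additional work consists of one gradient of $L_0$, one product with its Hessian, one back substitution, and $O(n^3(n+n_x))$ operations per interval for (15).

(ii) The constant $M_0$ need not be known. The choice $M=\max\{1,|\log\delta_0|\}$ meets both requirements of the theorem for all $w^0\ne w^*$ sufficiently close to $w^*$. For $C^4$ data, one uses $\omega=1$.

(iii) The probing term keeps $e_k$ comparable to $\delta_k$, which is why we obtain a q-order and not only an r-order. By (20), we have $e_k\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. The basic iteration admits no such bound, even for polynomial data. For (13) with $f=u^3/3$ and $\mu=1$, it reads $u^+=u^2/(1+2u)$.

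(iv) We have $\tau(1,1)=1+\sqrt2$, $\tau(2,1)\approx2.206$, and $\tau(3,1)\approx2.107$. For large $n$, the gain is only $\tau-2\sim\omega2^{-n}$. The next section shows that this limitation lies in the information (5).

## 5. WORST-CASE EXAMPLES

We consider deterministic methods that know $F$, $g$, and $r$ and learn about $f$ only through the integrator. In round $k=0,1,\dots$, such a method uses the replies from earlier rounds to announce an approximation $\tilde u^k$ of the optimal control and to choose one argument $y_i^k$ for each interval. It then receives $X_i$ with all first and second derivatives at this argument. Memory and arithmetic are unrestricted.

Let $\zeta$ be a smooth function with support in $(0,1)$ and integral one. For a positive definite matrix $P$ and functions $\psi_i:\mathbb R^n\to\mathbb R$, we take $n_x=n_z=1$, $n_u=n$, $n_p=0$, and

$$F=s_m+\tfrac12\mathbf u^TP^{-1}\mathbf u,\qquad f=\sum_{i=0}^{m-1}\zeta(t-i)\psi_i(u),\qquad g=z,\qquad r=s_0,\tag{22}$$

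where $\mathbf u=(u_0,\dots,u_{m-1})$. Here, $y_i=u_i$ and $X_i=\psi_i(u_i)$ for every relaxation. Consistent initialization and algebraic sensitivities would therefore provide no further information. Problem (4) amounts to minimizing

$$V(\mathbf u)=\tfrac12\mathbf u^TP^{-1}\mathbf u+\sum_i\psi_i(u_i).$$

If the $\psi_i$ are small in $C^2(\mathbb R^n)$, then $V$ is strongly convex. As the constraint gradients are linearly independent, its minimizer $\mathbf u^*$ belongs to a regular KKT point.

**Theorem 5.1**
Let $n\ge1$, $m\ge6n$, and $0\le\omega\le1$, and let $\tau$ be given by (19). There are a positive definite matrix $P$ and a constant $C$ with the following property. For every sufficiently small $\varepsilon>0$ and every method of the above type, there are functions $\psi_i$ with $\|\psi_i\|_{C^{3,\omega}(\mathbb R^n)}\le C\varepsilon$ such that $\|\mathbf u^*\|\le C\varepsilon$ and

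$$\|\tilde u^k-\mathbf u^*\|\ge\exp(-C_\varepsilon\tau^k)\qquad\text{for all }k\ge0,$$

where $C_\varepsilon$ is independent of $k$.

*Proof*
*Choice of $P$.* We need a positive definite matrix with $n\times n$ blocks $P_{ji}$ and a number $\kappa>0$ such that

$$\|P_{ji}a\|\ge\kappa\quad\text{for all }i,j,\qquad\max_{i\in I,\,j\in I'}|b_j^TP_{ji}a_i|\ge\kappa\tag{23}$$

for all disjoint index sets $I,I'$ of size $2n$ and all unit vectors $a,a_i,b_j$.

Fix $I$ and $I'$. For given unit vectors, the equations $b_j^TP_{ji}a_i=0$ are $4n^2$ independent linear conditions on a symmetric matrix, because they involve different off-diagonal blocks, no two of which are transposes of each other. The unit vectors range over a manifold of dimension $4n(n-1)<4n^2$. The tuples of vectors and matrices solving these equations thus form a manifold of smaller dimension than the space of symmetric matrices. Its projection to that space has measure zero. The matrices with a singular block also form a null set. Choose a positive definite $P$ outside these finitely many null sets. Compactness of the unit spheres then gives (23).

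*The inductive claim.* Put $c:=\kappa/(10m)$ and $\rho_k:=1$ for $k<0$. For $k\ge0$, define

$$\sigma_k:=\varepsilon2^{-k}\rho_{k-1}^2\rho_{k-1-n}^\omega,\qquad\rho_k:=c\sigma_k.$$

For small $\varepsilon$, we have $\rho_k\le c\varepsilon\rho_{k-1}\le\rho_{k-1}$. After the method has chosen $\tilde u^k$ and the $y_i^k$, we construct functions $\psi_i^k$ and answer round $k$ with them. Let $V_k$ be the corresponding objective and $q^k$ its minimizer. We ensure the following properties, with $C$ independent of $k$ and $\varepsilon$.

(a) The difference $\psi_i^k-\psi_i^{k-1}$ has $C^{3,\omega}$ norm at most $C\varepsilon2^{-k}$. It vanishes with its first two derivatives at $y_i^0,\dots,y_i^{k-1}$.

(b) We have $\|q^k-q^{k-1}\|\le C\rho_k$.

(c) We have $\|q^k-\tilde u^k\|\ge\rho_k$, and $\|q_i^k-y_i^k\|\ge\rho_k$ for every $i$.

(d) There is a set $I_k$ of $2n$ indices such that, for each $i\in I_k$, some affine function $\ell_i^k$ with unit gradient vanishes at all $y_i^j$ with $\max\{0,k-n+1\}\le j\le k$ and satisfies $|\ell_i^k(q_i^k)|\ge\rho_k$.

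We start with $\psi_i^{-1}=0$ and $q^{-1}=0$. For $k=-1$, property (d) involves no arguments and can be satisfied with any $I_{-1}$ of size $2n$. For small $\varepsilon$, property (b) implies that the minimizers constructed so far obey

$$\|q^l-q^j\|\le\rho_j/2\qquad(0\le j\le l).\tag{24}$$

*Perturbations that preserve earlier replies.* Let $k\ge0$, $i\in I_{k-1}$, $\ell:=\ell_i^{k-1}$, and $R:=\rho_{k-1-n}$. Let $U$ be the open ball of radius $R/2$ around $q_i^{k-1}$. By (c) and (24), it contains no $y_i^j$ with $j\le k-1-n$. By (d), the function $\ell$ therefore vanishes at every earlier argument in $U$.

If $|\ell(q_i^{k-1})|>R$, then $\ell$ has no zero in $U$, so $U$ contains no earlier argument. In this case, we add a constant to $\ell$ to achieve $|\ell(q_i^{k-1})|=R$. In either case, $\rho_{k-1}\le|\ell(q_i^{k-1})|\le R$.

Fix a smooth function $\chi$ that equals one near $0$ and has compact support in the open ball of radius $1/2$. Define

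$$\pi_i(y):=\frac{\rho_{k-1}^2R^\omega}{3\,\ell(q_i^{k-1})^2}\,\ell(y)^3\,\chi\Big(\frac{y-q_i^{k-1}}R\Big).$$

This function vanishes with its first two derivatives at all earlier arguments. For $0\le l\le4$, its $l$-th derivative is bounded by $CR^{3+\omega-l}$. Hence

$$\|\pi_i'''(y)-\pi_i'''(y')\|\le CR^\omega\min\{1,\|y-y'\|/R\}\le C\|y-y'\|^\omega,$$

so $\|\pi_i\|_{C^{3,\omega}}\le C$. Moreover, $\nabla\pi_i(q_i^{k-1})=\rho_{k-1}^2R^\omega a_i$ with the unit vector $a_i:=\nabla\ell$.

For coefficients $\nu_i\in[0,1]$, set $\psi_i^k:=\psi_i^{k-1}+\varepsilon2^{-k}\nu_i\pi_i$ if $i\in I_{k-1}$, and leave the other functions unchanged. Then (a) holds. The gradient $\nabla V_k(q^{k-1})$ has the blocks $\sigma_k\nu_ia_i$ for $i\in I_{k-1}$ and is zero elsewhere. Since $\nabla^2V_k=P^{-1}+O(\varepsilon)$ everywhere, we obtain

$$q^k=\bar q(\nu)+O(\varepsilon\sigma_k),\qquad\bar q_j(\nu):=q_j^{k-1}-\sigma_k\sum_{i\in I_{k-1}}\nu_iP_{ji}a_i.\tag{25}$$

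This proves (b).

*Choice of the coefficients.* Any $n$ points of $\mathbb R^n$ lie in a hyperplane. For each $j\notin I_{k-1}$, we can thus choose an affine function $\ell_j^k$ with unit gradient $b_j$ and with the zeros required in (d). There are at least $4n$ such indices. By (23), fewer than $2n$ of them satisfy $\max_{i\in I_{k-1}}|b_j^TP_{ji}a_i|<\kappa$. Let $I_k$ consist of $2n$ of the others.

Consider the following affine functions of $\nu\in[0,1]^{2n}$:

$$\ell_j^k(\bar q_j(\nu))\quad(j\in I_k),\qquad\bar q_j(\nu)-y_j^k\quad(0\le j<m),\qquad\bar q(\nu)-\tilde u^k.$$

There are at most $2m$ of them, and each has a partial derivative of norm at least $\kappa\sigma_k$. By Fubini's theorem, each has norm less than $2\rho_k=2c\sigma_k$ on a set of measure at most $4c/\kappa$. These sets have total measure at most $8mc/\kappa<1$, so we can choose $\nu$ outside their union. For small $\varepsilon$, the remainder in (25) has norm at most $\rho_k$. This proves (c) and (d).

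*Passage to the limit.* By (a), the functions $\psi_i^k$ converge in $C^{3,\omega}$ to functions $\psi_i$ of norm at most $C\varepsilon$. These limits reproduce every reply. Being deterministic, the method makes the same choices when it is applied to them. The minimizers $q^k$ converge to $\mathbf u^*$, and (b) gives $\|\mathbf u^*\|\le C\varepsilon$. By (c) and (24),

$$\|\tilde u^k-\mathbf u^*\|\ge\rho_k/2 .$$

The numbers $\Lambda_k:=-\log\rho_k\ge0$ satisfy

$$\Lambda_k=2\Lambda_{k-1}+\omega\Lambda_{k-1-n}+k\log2-\log(c\varepsilon).$$

Since $2\tau^{-1}+\omega\tau^{-n-1}=1$, it follows that

$$\tau^{-k}\Lambda_k\le\max_{j<k}\tau^{-j}\Lambda_j+\tau^{-k}\big(k\log2-\log(c\varepsilon)\big).$$

The last term is summable. Hence $\tau^{-k}\Lambda_k$ is bounded, which proves the theorem. □

**Remark 5.1**
The lower bound is not caused by a poor initial guess: as $\varepsilon\to0$, the solutions approach the known solution for $\psi_i=0$, while the data and the inverse KKT matrices stay bounded. For $\omega>0$, it matches Theorem 4.2. For $\omega=0$, it shows that no order above two can be guaranteed for $C^3$ data, so the Hölder assumption in Theorem 4.2 cannot simply be dropped. The examples use an objective that couples different intervals, as (4) permits. Higher orders are not excluded for fewer intervals, separable objectives, or smoother data.

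## 6. CONCLUSIONS AND OUTLOOK

For equality constrained index-one problems with $C^{3,\omega}$ data, $0<\omega\le1$, the integrator output used by Houska and Diehl suffices for local convergence to a regular KKT point with the q-order $\tau>2$ defined by $\tau^n(\tau-2)=\omega$. Neither consistent initial values nor algebraic sensitivities are needed. For general objectives and $m\ge6n$, no deterministic method with this information has a higher worst-case order. For $C^{2,1}$ data, condition (12) characterizes the relaxations that make the basic iteration q-quadratically convergent, and the function (8) has the smallest possible slope among them, up to a constant factor.

These results are asymptotic and assume exact integration. We have not tested the methods numerically. For large $n$, the gain in order will hardly be visible in floating point arithmetic, and the milder relaxation may be the more useful part in practice. Its effect on step size control, globalization, and the optimal order for separable objectives remain to be studied.
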